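# The Price of Not Knowing the Number of Users in Decentralized Coded Caching with Nonuniform Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized placement fills the caches before the number $K$ of users is known. For equally popular files this costs only a constant factor. We show that for nonuniform popularity the cost can be unbounded, even with arbitrary coded placement and nonlinear delivery, and we determine its order.

There are $N$ files of equal and unrestricted size, caches of $M$ files with $1\le M\le N$, and independent requests with known popularity. The *price* is the smallest factor within which one placement stays of the known-$K$ optimum for all possible $K$, after one file is added to both average rates. If $K$ is known up to a factor $\kappa\ge16$, the price for the worst popularity is
$$\Theta\left(\min\left\{M,\ 1+\log\frac NM,\ \frac{\log\kappa}{\log\log\kappa}\right\}\right).$$
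For each given popularity, we find the price within a factor of 16 and give an uncoded placement that attains its order with XOR delivery. For Zipf popularity with fixed exponent $\alpha$ and no knowledge of $K$, the price is bounded if $\alpha\le1$ and is $\Theta(\min\{M,1+\log(N/M)\}^{1-1/\alpha})$ if $\alpha>1$. Finally, a direct-sum theorem shows that $J$ possible values of $K$ can force a price of at least $J-\epsilon$, for any $\epsilon>0$.

## I. Introduction

A caching system moves traffic from busy hours to idle hours. In the placement phase, each user stores some data before the requests are known. In the delivery phase, the server completes the requested files over a shared link. Maddah-Ali and Niesen [2] showed that coding lets one transmission serve many different requests.

The placement may precede the delivery by hours, so the number $K$ of users who will share the link is often unknown. Decentralized coded caching [3] was designed for this situation. Its placement does not depend on $K$, and its peak rate is within a constant factor of the optimum for every $K$. For uniform popularity, the same placement is exactly optimal among uncoded decentralized placements for all $K$ simultaneously [4]. For nonuniform popularity, the known results leave a gap:

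1. The placements with constant-gap guarantees depend on $K$. This holds for Zipf popularity [6] and for arbitrary popularity [7], where the files with popularity above roughly $1/(KM)$ are cached.
2. The placements that do not depend on $K$ have no such guarantee. The guarantee for an equal split of the cache among popularity groups [5] degrades with the number of groups. Yan, Tang and Chen [1] proposed a square-root allocation for unknown $K$ and supported it by simulation.

Deng and Dong [8] raised the design of the placement for unknown $K$, and its gap to the optimum, as a question for further study.

In this paper, we show that no placement closes this gap for all popularities, and we determine the unavoidable loss up to constant factors. The reason is that a larger audience requests more distinct files, and therefore needs the cache to be spread more thinly. We prove that the memories needed by audiences of very different sizes must be added, however the caches are coded. This leads to a new placement, whose loss has the optimal order for every popularity and every set of possible values of $K$. Throughout, requests are independent, $1\le M\le N$, and rates are compared after adding one file. The lower bounds hold for every file size, while the achievable rates are limits for large files.

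Section II gives the model and the background. Section III proves two lower bounds, and Section IV derives the placement. Section V evaluates the price for the worst popularity and for Zipf popularity. Section VI concludes the paper.

**Notations:** $H(\cdot)$ and $I(\cdot\,;\cdot)$ are measured in bits. For an index set $\mathcal S$, $W_{\mathcal S}$ denotes $(W_i)_{i\in\mathcal S}$. Vectors are in bold, and sets are in calligraphic font.

## II. Problem Setting and Background

### A. Problem Setting

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. Every user has a cache of $MF$ bits, where $1\le M\le N$. Each active user independently requests file $i$ with probability $p_i$. The popularity $\mathbf p$ is known, and $p_1\ge\dots\ge p_N$.

**Placement:** User $k$ stores $Z_k=\phi_k(W_1,\dots,W_N)$, where $\phi_k$ is an arbitrary map into $\{0,1\}^{\lfloor MF\rfloor}$. The maps may be random, independently of the files and the requests.

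**Definition 1.** A placement is *decentralized* if $\phi_1,\phi_2,\dots$ are independent and identically distributed, possibly conditionally on shared randomness. A placement on $L$ users is *symmetric* if the law of $\Omega=(\phi_1,\dots,\phi_L)$ is invariant under permutations.

A decentralized placement is symmetric for every $L$. Any centralized placement becomes symmetric when the users are randomly relabeled.

**Delivery:** Users $1,\dots,K$ are active. Their number, their maps and their requests $\mathbf d=(d_1,\dots,d_K)$ become known to everyone. Given these, the server broadcasts a word of an arbitrary prefix-free code, from which each user recovers its file with the help of its cache.

We require zero error. This also covers vanishing error probability, since the server can detect an error in advance, flag it, and send the files uncoded.

Let $R_{\mathbf d}F$ be the expected length of the broadcast for request $\mathbf d$, and let $R(K)=\mathbb E[R_{\mathbf d}]$. For $m\ge0$, let $R^*(K,m)$ be the infimum of $R(K)$ over all $F$ and all schemes with cache size $m$. This infimum includes centralized schemes designed for this $K$.

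**Definition 2.** For a finite nonempty set $\mathcal C$ of possible values of $K$, the *price* is
$$\rho(\mathbf p,M,\mathcal C)=\inf\ \max_{K\in\mathcal C}\ \frac{1+R(K)}{1+R^*(K,M)}, \tag{1}$$
where the infimum is over all $F$, all decentralized placements and all deliveries. With no knowledge of $K$, the price is $\rho(\mathbf p,M)=\sup_{\mathcal C}\rho(\mathbf p,M,\mathcal C)$.

Adding one file prevents very small rates from dominating the ratio. A lower bound on the ratio in (1) is also a lower bound on $R(K)/R^*(K,M)$.

We write $\mathcal D$ for the set of requested files. The expected number of distinct requested files outside the $n$ most popular ones is
$$U_K(n)=\sum_{i>n}\left(1-(1-p_i)^K\right),$$
which is zero for $n\ge N$.

### B. Related Work

In a *cache allocation placement* [1], each user independently stores a uniformly chosen set of $\lfloor q_iF\rfloor$ bits of file $i$, where $0\le q_i\le1$ and $\sum_iq_i\le M$. If all $q_i$ equal $q>0$, the XOR delivery of [3, Theorem 1] approaches the rate
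$$\frac{1-q}{q}\left(1-(1-q)^K\right)\le\frac1q-1 \tag{2}$$
for every request as $F\to\infty$.

Yan, Tang and Chen [1] minimized a lower bound for XOR delivery over the $q_i$. Letting $K$ grow, they obtained the rule
$$q_i=\min\left\{1,\sqrt{p_i/\nu}\right\},\qquad \sum_iq_i=M, \tag{3}$$
which does not involve $K$. Deng and Dong [9] optimize cache allocations for a random set of active users with a known law. Hotplug caching [10] treats unknown identities when the number of active users is known.

The only delivery we need is the threshold delivery of [6], [7].

**Lemma 1.** Let $q_1\ge\dots\ge q_N$ be a cache allocation, and put $q_0=1$. For every $K$ and every $0\le n\le N$ with $q_n>0$, there is a delivery such that, as $F\to\infty$,
$$1+R(K)\le\frac1{q_n}+U_K(n)+o(1).$$

*Proof.* Send each requested file $i>n$ once, uncoded. For each file $i\le n$, let every user use only a uniformly chosen subset of $\lfloor q_nF\rfloor$ of its stored bits. This is the placement of [3] for the first $n$ files, so (2) applies to the remaining users. The subsets can be fixed, as functions of the known maps, without increasing the expected length. ∎

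## III. Two Lower Bounds for Arbitrary Placement and Delivery

### A. A Memory Constraint Shared by All Numbers of Users

The first bound extracts from a placement the files that are substantially known to $t$ users together. A file that first reaches this state at $t$ users must occupy about $1/t$ of a file in each cache.

**Theorem 1.** For every symmetric placement on $L$ users with cache size $M$, there are sets of files $\emptyset=\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$, of sizes $s_t=|\mathcal S_t|$, such that
$$\sum_{t\ge1}\frac{s_t-s_{t-1}}t=\sum_{t\ge1}\frac{s_t}{t(t+1)}\le2M. \tag{4}$$
Moreover, for every $K\le L$, every request, every delivery and every $t\ge1$,
$$R_{\mathbf d}\ge\frac12\min\{t,\ |\mathcal D\setminus\mathcal S_t|\}. \tag{5}$$

*Proof.* For $1\le t\le L$, define
$$h_t(\mathcal S)=\frac1F H(Z_1,\dots,Z_t\mid W_{\mathcal S},\Omega).$$
By symmetry, any $t$ users give the same value. The increments $H(Z_t\mid Z_1,\dots,Z_{t-1},W_{\mathcal S},\Omega)$ are nonincreasing in $t$. Hence $h_t(\mathcal S)/t$ is nonincreasing in $t$.

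For $t=1,\dots,L$, choose $\mathcal S_t$ to minimize $h_t(\mathcal S)+|\mathcal S|/2$ over all $\mathcal S\supseteq\mathcal S_{t-1}$. For $t>L$, put $\mathcal S_t=\mathcal S_L$. Comparing $\mathcal S_t$ with $\mathcal S_{t-1}$ gives
$$\frac{s_t-s_{t-1}}{2t}\le\frac{h_t(\mathcal S_{t-1})}t-\frac{h_t(\mathcal S_t)}t,\qquad 1\le t\le L.$$
For $t\ge2$, the first term on the right is at most $h_{t-1}(\mathcal S_{t-1})/(t-1)$. The sum over $t$ therefore telescopes to at most $h_1(\emptyset)\le M$. This proves (4).

Since $|\mathcal D|\le L$, it suffices to prove (5) for $t\le L$. Choose $\mathcal E\subseteq\mathcal D\setminus\mathcal S_t$ of size $\min\{t,|\mathcal D\setminus\mathcal S_t|\}$. Choose a set $\mathcal A$ of $t$ of the $L$ users that contains a requester of each file in $\mathcal E$. The broadcast $Y$, together with $Z_{\mathcal A}$ and $\Omega$, determines $W_{\mathcal E}$. Thus
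$$
\begin{aligned}
|\mathcal E|&=\frac1F I(W_{\mathcal E};Y,Z_{\mathcal A}\mid W_{\mathcal S_t},\Omega)\\
&\le R_{\mathbf d}+h_t(\mathcal S_t)-h_t(\mathcal S_t\cup\mathcal E)\\
&\le R_{\mathbf d}+\frac{|\mathcal E|}2 .
\end{aligned}\tag{6}
$$
The last step uses the minimizing property of $\mathcal S_t$. ∎

Inequality (6) is a cut-set argument as in [2]. The telescoping step comes from priority encoding and symmetric multilevel diversity coding [11], [12]. There the decoding thresholds are prescribed, whereas here they are extracted from the placement. The essential point is that the same sets $\mathcal S_t$ work for every $K$.

**Corollary 1.** In Theorem 1, if $U_K(s_t)\ge3$, then
$$R(K)\ge\frac13\min\{t,U_K(s_t)\}.$$

*Proof.* Let $X=|\mathcal D\setminus\mathcal S_t|$ and $u=\mathbb E[X]$. Since the files are sorted by popularity, $u\ge U_K(s_t)\ge3$. The events $\{i\in\mathcal D\}$ are pairwise negatively correlated, because $(1-p_i-p_j)^K\le(1-p_i)^K(1-p_j)^K$. Hence $\operatorname{Var}X\le u$, and
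$$\mathbb E\left[\min\left\{1,\frac Xu\right\}\right]=1-\frac{\mathbb E|X-u|}{2u}\ge1-\frac1{2\sqrt u}\ge\frac23 .$$
Now average (5), using $\min\{t,X\}\ge\min\{t,u\}\min\{1,X/u\}$. ∎

The following example already shows that the price is unbounded.

**Example 1.** Let $M$ be an integer and $N>2M$. Take $p_i$ proportional to $\delta^{2i}$, and let $K_i=\lceil\delta^{1-2i}\rceil$ for $M\le i\le N$. For sufficiently small $\delta$, the $K_i$ users request exactly the files $1,\dots,i$ with probability at least $1-N^{-2}$. Spreading the cache evenly over these files gives $1+R^*(K_i,M)\le(i+1)/M$ by Lemma 1.

Suppose that a placement has ratio at most $\rho$ in (1) at every $K_i$. Put $\gamma=2\rho/M$, and assume first that $\gamma\le1$. By (5), $R(K_i)\ge\frac12\min\{t,i-s_t\}-\frac12$, so
$$\min\{t,i-s_t\}\le\gamma(i+1)-1 .$$
For $t=\lfloor\gamma(i+1)\rfloor$, this forces $s_t\ge(1-\gamma)(i+1)\ge(1-\gamma)t/\gamma$. These values of $t$ fill the integer interval from $\lfloor\gamma(M+1)\rfloor$ to $\lfloor\gamma(N+1)\rfloor$. Since $\gamma M\ge2$, (4) gives
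$$2M\ge\frac{1-\gamma}\gamma\ln\frac N{2M}.$$
Therefore
$$\rho(\mathbf p,M)\ge\left(\frac4{\ln(N/(2M))}+\frac2M\right)^{-1}.$$
If $\gamma>1$, then $\rho>M/2$ and the same bound holds.

### B. A Direct-Sum Theorem

The second bound loses no multiplicative constant. It compares one placement with the true optima for several values of $K$, although these optima are not known.

**Theorem 2.** Let $K_1,\dots,K_J$ be positive integers, and put $L_j=K_1+\dots+K_j$ and $L_0=0$. Let $0=N_0\le N_1\le\dots\le N_J\le N$ be integers. For every symmetric placement on at least $L_J$ users with cache size $M$, there are $M_1,\dots,M_J\ge0$ with $\sum_jM_j\le M$ such that every delivery satisfies
$$R(K_j)\ge R^*(K_j,M_j)-\Delta_j,\qquad \Delta_j=N_{j-1}+ML_{j-1}+U_{K_j}(N_j). \tag{7}$$

Thus, when the $\Delta_j$ are negligible, no coding across files does better than dividing the cache among $J$ optimal centralized schemes.

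The proof treats the more popular files as public randomness and the less popular files as private randomness of the server, as in direct-sum arguments for communication complexity [13]. It then compresses the caches by multiple description coding. We use the multivariate covering lemma [14, Lemma 8.2] in the following form, in which the source is a codebook of size one.

**Lemma 2.** Let $(V,X,Z_1,\dots,Z_K)$ have a law $P$ on a finite set. Suppose that, for every nonempty $\mathcal A\subseteq\{1,\dots,K\}$,
$$|\mathcal A|\,b>\sum_{k\in\mathcal A}H(Z_k\mid V)-H(Z_{\mathcal A}\mid V,X).$$
Let $(V^B,X^B)$ consist of $B$ independent copies of $(V,X)$. For each $k$, draw $\lfloor2^{Bb}\rfloor$ sequences coordinatewise from $P_{Z_k|V}$, so that all these sequences and $X^B$ are conditionally independent given $V^B$. Fix $\epsilon>0$. With probability tending to one as $B\to\infty$, one can choose a sequence for each $k$ so that their joint empirical law $\pi$ with $(V^B,X^B)$ satisfies $|\pi(a)-P(a)|\le\epsilon P(a)$ for every $a$.

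*Proof of Theorem 2.* Put
$$V_j=(\Omega,\ W_1,\dots,W_{N_j},\ Z_1,\dots,Z_{L_j}).$$
Define $m_j=H(Z_{L_j+1}\mid V_j)/F$ for $0\le j<J$, and $m_J=0$. By symmetry and conditioning, $M\ge m_0\ge\dots\ge m_J$. We take $M_j=m_{j-1}-m_j$, so that $\sum_jM_j\le M$.

Fix $j$. Call the files up to $N_{j-1}$ the *head*, those after $N_j$ the *tail*, and the others the *middle*. Let $X$ denote the middle files, $V=V_{j-1}$, and $\mathcal G=\{L_{j-1}+1,\dots,L_j\}$.

For $k\in\mathcal G$ we have $H(Z_k\mid V)=m_{j-1}F$. If $j<J$ and $\mathcal A'\subseteq\mathcal G\setminus\{k\}$, symmetry gives
$$H(Z_k\mid V,X,Z_{\mathcal A'})=H(Z_{L_j+1}\mid V,X,Z_{\mathcal A'})\ge m_jF .$$
For $j=J$ the same lower bound is trivial. By the chain rule, every $\mathcal A\subseteq\mathcal G$ satisfies
$$\sum_{k\in\mathcal A}H(Z_k\mid V)-H(Z_{\mathcal A}\mid V,X)\le|\mathcal A|M_jF .$$
Hence Lemma 2 applies to $(V,X,Z_{\mathcal G})$ with $b=(M_j+\epsilon)F$.

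We now construct a centralized scheme for $K_j$ users, indexed by $\mathcal G$. Its files consist of $B$ blocks of $F$ bits.

*Placement.* In each block, draw the maps $\Omega$, a dummy head and a dummy tail from public randomness. Combine them with the real middle files and compute $Z_1,\dots,Z_{L_{j-1}}$. This produces $(V^B,X^B)$ with the law required in Lemma 2. Public randomness also supplies codebooks for every possible value of $V^B$. The server chooses sequences as in Lemma 2, and user $k$ stores only the index of its sequence.

If the choice succeeds, the tuple $(V,X,Z_{\mathcal G})$ in each block has positive probability under $P$. The server draws a new dummy tail for that block from its conditional law given this tuple. Each block is now a valid state of the original system. It contains the real middle files, and its caches on $\mathcal G$ are the chosen ones.

*Delivery.* The server first sends a success flag. On failure it sends the whole library. On success it sends:

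1. the caches $Z_1,\dots,Z_{L_{j-1}}$ of all blocks;
2. the original broadcast for $\mathbf d$ in each block;
3. the real head files and the requested real tail files, uncoded.

Part 1 tells each user $V^B$, hence its codebook and its sequence. Part 2 then delivers the requested middle files. Part 3 serves all other requests.

Parts 1 and 3 have average rate at most $\Delta_j$. The expected length of part 2 in one block, given $(V,X,Z_{\mathcal G})=a$, is a nonnegative function of $a$ whose mean under $P$ is $R(K_j)F$. By the condition on $\pi$, part 2 has average rate at most $(1+\epsilon)R(K_j)$.

The index bits that exceed $\lfloor M_jBF\rfloor$ can be sent during delivery, at rate at most $2\epsilon K_j$ for large $B$. The flag and the failure event contribute $o(1)$. Finally, fix all auxiliary randomness at a value that is no worse than the average. Letting $B\to\infty$ and then $\epsilon\to0$ proves (7). ∎

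## IV. A Placement Strategy for an Unknown Number of Users

Let $r:\mathcal C\to[1,\infty)$ be a list of target rates. For each $K$, we may leave out the least popular files as long as sending them uncoded costs at most $r(K)$. This leaves
$$n_r(K)=\min\{n\ge0:\ U_K(n)\le r(K)\}$$
files. By Lemma 1, a cached fraction $1/r(K)$ of each is enough. We give every file the largest fraction that any $K$ asks for:
$$q_i(r)=\max\left\{\frac1{r(K)}:\ K\in\mathcal C,\ n_r(K)\ge i\right\},\qquad \Sigma(r)=\sum_{i=1}^Nq_i(r). \tag{8}$$
The maximum of an empty set is zero. Note that $\Sigma(r)$ does not increase when $r$ increases.

The next theorem characterizes the simultaneously achievable rates up to constants.

**Theorem 3.** For every popularity and every $r:\mathcal C\to[1,\infty)$, the following hold.

(a) If $\Sigma(r)\le M$, the cache allocation (8) achieves $1+R(K)\le2r(K)+o(1)$ for all $K\in\mathcal C$ as $F\to\infty$.

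(b) If a symmetric placement with cache size $M$ achieves $R(K)\le r(K)$ for all $K\in\mathcal C$, then $\Sigma(8r)\le M$.

*Proof.* The fractions in (8) are nonincreasing and at most one. Part (a) is Lemma 1 with $n=n_r(K)$.

For (b), take the sets of Theorem 1. Let $t(i)=\min\{t:s_t\ge i\}$, or $\infty$ if there is no such $t$. By (4), $\sum_i1/t(i)\le2M$.

Fix $K\in\mathcal C$, and let $t=\lfloor3r(K)\rfloor+1\le4r(K)$. If $U_K(s_t)>3r(K)$, Corollary 1 gives $R(K)>r(K)$, a contradiction. Therefore $n_{8r}(K)\le s_t$. Every $i\le n_{8r}(K)$ then has $t(i)\le4r(K)$, that is,
$$\frac1{8r(K)}\le\frac1{2t(i)} .$$
Maximizing over $K$ and summing over $i$ proves (b). ∎

To choose the targets, define
$$r_0(K)=\min\{r\ge1:\ U_K(\lfloor Mr\rfloor)\le r\}, \tag{9}$$
which is nondecreasing in $K$. For $\mathcal C=\{K\}$, the condition $\Sigma(r)\le M$ is equivalent to $r(K)\ge r_0(K)$. Random relabeling makes a centralized scheme symmetric without changing its average rate. Thus Theorem 3 gives
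$$\frac{r_0(K)}8\le1+R^*(K,M)\le2r_0(K). \tag{10}$$
This is a form of the known-$K$ result of [7]. For several values of $K$, we scale these targets until the allocation fits:
$$\lambda(\mathbf p,M,\mathcal C)=\inf\{x\ge1:\ \Sigma(xr_0)\le M\}. \tag{11}$$
The value of $\lambda$ can be found by bisection.

**Corollary 2.** For every $\mathbf p$, $M$ and $\mathcal C$,
$$\frac{\lambda(\mathbf p,M,\mathcal C)}{16}\le\rho(\mathbf p,M,\mathcal C)\le16\,\lambda(\mathbf p,M,\mathcal C).$$
The upper bound is obtained with the allocations $q(xr_0)$ and the delivery of Lemma 1.

*Proof.* For $x>\lambda$, Theorem 3(a) and (10) give a ratio of at most $16x+o(1)$. Conversely, a placement with ratio at most $y$ has $R(K)\le2yr_0(K)$ by (10). Theorem 3(b) then gives $\lambda\le16y$. ∎

## V. The Price of Not Knowing the Number of Users

### A. The Worst Popularity

For $\kappa\ge1$, let $\xi\ge1$ solve $\xi^\xi=\kappa$. Then $\xi=\Theta(\log\kappa/\log\log\kappa)$ for $\kappa\ge16$. Our main result is the following.

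**Theorem 4.** Let $1\le M\le N$ and
$$\mu=\min\left\{M,\ 1+\ln\frac NM,\ \xi\right\}.$$

(a) For every $\mathbf p$ and every $\mathcal C$ with $\max\mathcal C\le\kappa\min\mathcal C$, we have $\rho(\mathbf p,M,\mathcal C)\le32\mu$.

(b) There are such $\mathbf p$ and $\mathcal C$ for which every decentralized placement, with any delivery, satisfies
$$\frac{1+R(K)}{1+R^*(K,M)}\ge\frac\mu{768}$$
for more than half of the values $K\in\mathcal C$.

*Proof.* (a) We bound $\lambda$ in three ways.

First, $U_K(0)\le(M+1)r_0(K)$ by (9). Hence $\Sigma((M+1)r_0)=0$, and $\lambda\le M+1$.

Second, for $x\ge1$ we have $n_{xr_0}(K)\le Mr_0(K)$. Thus $q_i(xr_0)\le\min\{1,M/i\}/x$. Since
$$\sum_{i=1}^N\min\left\{1,\frac Mi\right\}\le M\left(1+\ln\frac NM\right), \tag{12}$$
we obtain $\lambda\le1+\ln(N/M)$.

Third, let $a=\lfloor\xi\rfloor+1$ and $K_j=a^j\min\mathcal C$. Since $a^a>\kappa$, the intervals $[K_j,aK_j)$ with $0\le j<a$ cover $\mathcal C$. For $K$ in the $j$th interval, the union bound gives $U_K(n)\le aU_{K_j}(n)$. Therefore
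$$U_K(\lfloor Mr_0(K_j)\rfloor)\le ar_0(K_j)\le ar_0(K).$$
With targets $ar_0$, this interval asks for a fraction at most $1/(ar_0(K_j))$ of at most the first $Mr_0(K_j)$ files. It contributes at most $M/a$ to $\Sigma(ar_0)$. Hence $\lambda\le a\le\xi+1$.

Together these give $\lambda\le\mu+1\le2\mu$, and Corollary 2 proves (a).

(b) The ratio is always at least one, so we may assume $\mu\ge4$. Put $J=\lfloor\mu/2\rfloor\ge\mu/3$ and $m=\lfloor M\rfloor$. Then
$$2\le J\le m,\qquad m2^{J+1}\le N,\qquad (2J)^J\le\kappa .$$

For $1\le j\le J$, let level $j$ consist of $m2^j$ files, each of popularity $c(2J)^{-j}/m$. The normalizing constant is $c=(\sum_{j=1}^JJ^{-j})^{-1}\in[J-1,J]$. All other files have popularity zero. Let $\mathcal C$ consist of the values $K_j=(2J)^j$.

With $K_j$ users, the levels after $j$ receive at most $2^jc/(J-1)\le2^{j+1}$ requests on average. The first $j$ levels contain fewer than $m2^{j+1}$ files. Hence $r_0(K_j)\le2^{j+1}$.

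A file of level $j$ receives $c/m\le1$ requests on average, so it is requested with probability at least $c/(2m)\ge J/(4m)$. Leaving out the second half of level $j$ would therefore cost at least $J2^j/8$.

For $1\le x<J/16$, this cost exceeds $xr_0(K_j)$. So (8) gives every file in the first half of level $j$ a fraction at least $1/(x2^{j+1})$. These files use memory at least $m/(4x)>4m/J$.

The levels are disjoint, so any $J/2$ or more of them use more than $2m>M$. Thus $\lambda(\mathbf p,M,\mathcal C')\ge J/16$ for every $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge J/2$. By Corollary 2, no placement has ratio below $J/256$ on all of such a set. Since $J/256\ge\mu/768$, this proves (b). ∎

Two consequences should be noted.

1. The order $1+\ln(N/M)$ is attained by the harmonic allocation
$$q_i=\frac{\min\{1,M/i\}}{1+\ln(N/M)},$$
which needs neither $K$ nor the values $p_i$, only the ranking of the files. It fits by (12). Lemma 1 with $n=\min\{N,\lfloor Mr_0(K)\rfloor\}$ and (10) bound its limiting ratio by $8(2+\ln(N/M))$.
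2. The order $M$ is attained with empty caches. When $M$ is the smallest of the three terms, no decentralized placement has a better worst-case guarantee than caching nothing, apart from a constant factor.

The constants in Theorem 4 are not optimized. The direct-sum theorem gives a lower bound without such a loss. In particular, two possible values of $K$ can already cost a factor arbitrarily close to two.

**Theorem 5.** For every $J\ge2$ and $\epsilon>0$, there are $N$, $M$, $\mathbf p$ and a set $\mathcal C$ of $J$ values with $\rho(\mathbf p,M,\mathcal C)\ge J-\epsilon$. Conversely, $\rho(\mathbf p,M,\mathcal C)\le16|\mathcal C|$ always holds.

The proof is in Appendix A.

### B. Zipf Popularity

Under Zipf popularity, $p_i$ is proportional to $i^{-\alpha}$. The price changes its behavior at $\alpha=1$.

**Theorem 6.** Fix $\alpha\ge0$. For Zipf popularity and all $1\le M\le N$,
$$\rho(\mathbf p,M)=\begin{cases}\Theta(1),&\alpha\le1,\\[4pt] \Theta\!\left(\min\{M,\ 1+\ln(N/M)\}^{\,1-1/\alpha}\right),&\alpha>1,\end{cases}$$
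where the constants depend only on $\alpha$.

The proof is in Appendix B. The simulations of [1] use $\alpha=0$ and $\alpha=0.6$, where the price is bounded. For larger exponents, the square-root rule can lose much more than is necessary.

**Example 2.** Fix $1<\alpha<2$. Let $M$ be a large integer and $N=\lceil(2M^2)^{2/(2-\alpha)}\rceil$. The rule (3) gives
$$q_i\le\frac M{N^{1-\alpha/2}}\le\frac1{2M}.$$
Any $M$ caches then hold at most half of each file. The argument in (6) yields $R_{\mathbf d}\ge\frac12\min\{M,|\mathcal D|\}$ for every delivery.

Take $K=\lceil M^{\alpha-1}\rceil$. Then $U_K(0)=\Omega(K^{1/\alpha})$, so the proof of Corollary 1 gives $R(K)=\Omega(M^{1-1/\alpha})$. Storing the $M$ most popular files gives $R^*(K,M)\le K\sum_{i>M}p_i=O(1)$.

Thus the square-root rule loses a factor $\Omega(M^{1-1/\alpha})$. By Theorem 6, the placement of Section IV loses only $O((\log M)^{1-1/\alpha})$.

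## VI. Conclusions

Under nonuniform popularity, a decentralized placement cannot in general be order-optimal for all numbers of users. We determined the loss up to constant factors for each popularity, and evaluated it for the worst popularity and for Zipf popularity. Coded placement and nonlinear delivery do not change its order: cache allocation with XOR delivery suffices, provided that the fractions are chosen by (8) and (11).

The exact constants remain open. Our lower bounds use the symmetry of the users, so they do not cover systems that know in advance which particular users will be active for each $K$.

## Appendix A

*Proof of Theorem 5.* With targets $|\mathcal C|r_0$, each value of $K$ contributes at most $M/|\mathcal C|$ to $\Sigma$. Hence $\lambda\le|\mathcal C|$, and Corollary 2 gives the upper bound.

For the lower bound, fix an integer $T\ge1$ and $0<\eta<1$. We construct $JT$ levels of files. Level $j$ has $a_j$ files and an associated number $K_j$ of users. Put $N_j=a_1+\dots+a_j$. Recursively, let
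$$D_j=N_{j-1}+J^T\sum_{i<j}K_i+1,\qquad a_j=\left\lceil\frac{32J^TD_j}\eta\right\rceil,$$
with $K_1=a_1$ and $K_j=2K_{j-1}a_j$ for $j\ge2$.

Give each file of level $j$ the popularity $c/K_j$. Since $\sum_{i\ge j}1/(2K_i)\le1/K_j$, the normalizing constant satisfies $1/2\le c\le1$, and $U_{K_j}(N_j)\le1$. With $K_j$ users, each file of level $j$ is requested with probability at least $1-e^{-1/2}>1/3$.

Let $f_j(m)=1+R^*(K_j,m)$. We claim that
$$\frac{a_j}{32m}\le f_j(m)\le\frac{3a_j}m,\qquad 1\le m\le J^T. \tag{13}$$
For the upper bound, spread the cache evenly over the first $N_j\le2a_j$ files. Lemma 1 gives $f_j(m)\le N_j/m+1\le3a_j/m$. For the lower bound, $U_{K_j}(n)\ge(a_j-n)/3$. Thus (9), with cache size $m$, gives $r_0(K_j)\ge a_j/(m+3)\ge a_j/(4m)$, and (10) applies.

By (13), $f_j(1)/f_j(J^T)\ge J^T/96$. So for each $j$ there is $\tau\in\{1,\dots,T\}$ with
$$\frac{f_j(J^{\tau-1})}{f_j(J^\tau)}\ge J\cdot96^{-1/T}. \tag{14}$$
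Some $J$ of the $JT$ levels share the same $\tau$. Let $\mathcal C$ consist of their values $K_j$, and let $M=J^\tau$.

Apply Theorem 2 to any decentralized placement, using these $J$ values of $K_j$ and the corresponding $N_j$. The error term for level $j$ is at most $D_j$. One of the selected levels receives memory at most $M/J$. For that level, (7), (13) and (14) give
$$\frac{1+R(K_j)}{f_j(M)}\ge\frac{f_j(M/J)-D_j}{f_j(M)}\ge J\cdot96^{-1/T}-\eta .$$
Choose $T$ large and $\eta$ small. ∎

## Appendix B

*Proof of Theorem 6.* By Corollary 2, it suffices to estimate $\lambda$. For a given $K$, put $g_i=\min\{1,Kp_i\}$, so that
$$g_i/2\le1-(1-p_i)^K\le g_i .$$
For the upper bounds, write $r=r_0(K)$ and $n=\lfloor Mr\rfloor\ge Mr/2$. Then $U_K(n)\le r$ and $\sum_{i>n}g_i\le2r$.

*The case $\alpha\le1$.* The sequence $ig_i$ is nondecreasing. Suppose that $n<N/4$, and put $n'=\lfloor n^2/N\rfloor$. Then
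$$\sum_{n'<i\le n}g_i\le ng_n\left(1+\ln\frac Nn\right)\le4ng_n\ln\frac N{2n}\le4\sum_{i>n}g_i .$$
Hence $U_K(n')\le10r$, and $n_{10r_0}(K)\le n^2/N$. If instead $n\ge N/4$, then $n_{10r_0}(K)\le N\le16n^2/N$.

In both cases, $i\le n_{10r_0}(K)$ implies $Mr\ge\sqrt{iN}/4$. Therefore
$$\Sigma(10r_0)\le\sum_{i=1}^N\frac{4M}{10\sqrt{iN}}\le M,$$
and $\lambda\le10$ for every $\mathcal C$. The lower bound $\rho\ge1$ is trivial.

For the rest of the proof, let $\alpha>1$ and put
$$\mu=\min\{M,1+\ln(N/M)\},\qquad \beta=1-1/\alpha,\qquad \theta=\mu^{1/\alpha}.$$
The constants $C_1,\dots,C_5$ depend only on $\alpha$.

*Upper bound for $\alpha>1$.* Consider targets $xr_0$. A value of $K$ with $n\ge N/2$ asks for a fraction at most $2M/(xN)$ of each file. All such values together contribute at most $2M/x$ to $\Sigma(xr_0)$.

If $n<N/2$, then $ng_{2n}\le2r$, so $g_{2n}\le4/M$. Consequently,
$$g_i\le\min\left\{1,\ \frac{C_1}M\left(\frac{Mr}i\right)^\alpha\right\},\qquad i\le n .$$
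Summing over $i$ and using $U_K(n)\le r$ gives
$$U_K(0)\le C_2M^\beta r,\qquad U_K(\lceil Mr/\theta\rceil)\le C_2\mu^\beta r .$$

Take $x=C_3\mu^\beta$ with $C_3=\max\{C_2,6\}$. If $\mu=M$, the first bound shows that these values of $K$ ask for no memory. Otherwise $\mu=1+\ln(N/M)$, and the second bound gives $n_{xr_0}(K)\le2Mr/\theta$. Their total contribution is then at most
$$\frac1x\sum_{i=1}^N\min\left\{1,\frac{2M}{\theta i}\right\}\le\frac{2M}{x\theta}\left(1+\ln\frac{N\theta}M\right)\le\frac{4M}{C_3}.$$
In either case $\Sigma(xr_0)\le6M/C_3\le M$. Hence $\lambda\le C_3\mu^\beta$.

*Lower bound for $\alpha>1$.* If $N<16M$, then $\mu<4$ and there is nothing to prove. Otherwise, for each integer $i$ with $M\le i\le N/2$, put
$$v_i=\frac{\theta i}M\ge1,\qquad y_i=v_i^\alpha M^{\alpha-1}\ge1,\qquad K_i=\lceil y_i/p_1\rceil .$$
Let $\mathcal C$ consist of these $K_i$. Since $y_i\le K_ip_1\le2y_i$, we have $U_{K_i}(\lfloor Ms\rfloor)\le C_4v_i^\alpha s^{1-\alpha}$ for all $s\ge1$. Thus $r_0(K_i)\le C_5v_i$.

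Moreover, $y_ii^{-\alpha}=\mu/M\le1$. The files $i,\dots,2i$ therefore give
$$U_{K_i}(i-1)\ge\frac i2\cdot\frac{2^{-\alpha}\mu}M=2^{-\alpha-1}\mu^\beta v_i .$$

Suppose that $\Sigma(xr_0)\le M$. If $xC_5\ge2^{-\alpha-1}\mu^\beta$, then $x=\Omega(\mu^\beta)$. If not, then $n_{xr_0}(K_i)\ge i$ for every $i$ in the range, and
$$M\ge\sum_{M\le i\le N/2}\frac M{C_5x\theta i}\ge\frac M{C_5x\theta}\ln\frac N{4M}\ge\frac{M\mu}{3C_5x\theta}.$$
This gives $x\ge\mu^\beta/(3C_5)$. In both cases $x=\Omega(\mu^\beta)$, so $\lambda=\Omega(\mu^\beta)$. ∎
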